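# The Sample Cost of Higher-Order Parameter Convergence in Data-Driven Robust Model Reference Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the limit matching error of data-driven model reference adaptive control (MRAC) can be when the closed loop must stay near the reference model during data collection. The plant has $n$ states and $m$ independent inputs, satisfies the matching equations, and lies in a small fixed neighbourhood of a nominal plant. The designer chooses the $p$ independent reference inputs. The noise is bounded, and its recorded filtered samples have size at most $\varepsilon$. The feedback gain, the tracking error and its derivative must be bounded independently of $\varepsilon$.

For every positive integer $\ell$, we prove that a matching error $O(\varepsilon^\ell)$ is attainable if and only if at least $\ell$ updates and at least $n+m+(\ell-1)(n+p)$ samples are available. The signals must then grow to size $\varepsilon^{1-\ell}$. With restarts, an update after each sample, and $M\ge 2n+m+p$ samples, the optimal error has exact order $\varepsilon^{(M-m+p)/(n+p)}$. For $m>p$, the plant itself cannot be identified beyond order $\varepsilon$. The sample count for integer orders also holds in discrete time, for arbitrary causal controllers and noise of amplitude $\varepsilon$.

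## 1 Introduction

MRAC tunes feedback and feedforward gains so that an uncertain plant behaves like a prescribed model. Convergence of the gains classically rests on persistent excitation [4], which recorded data can replace [5]. The informativity approach identifies exactly which records determine a solution of the matching equations [2,3].

Wang, Baldi and van Waarde [1] recently extended this approach to MRAC with process noise. Their law combines offline data with finitely many online samples. Its limit matching error is an explicit function of the noise in those samples, and is of first order in that noise for a well-conditioned record of fixed size. Their simulations also show that online samples do not always reduce the error.

This raises the question of what online samples can achieve at best. Large signals reduce the effect of noise, but applying them through inaccurate gains drives the plant away from the model. We therefore ask for the smallest matching error compatible with bounded tracking error.

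A second question concerns identification. Without noise, identifying the plant takes $n+m$ samples, whereas $n+p$ samples can determine the matching gains [1, proof of Proposition 1]. That shorter record, however, is generated with the unknown gains themselves. It does not tell us which count governs a controller that must learn from noisy data.

We show that both counts matter. The first order of accuracy costs $n+m$ samples, and each further order costs $n+p$. Under the assumptions of Section 2, the contributions are the following.

- A modification of the limit gains of [1], with a reference fixed in advance, attains order $\ell$ from $n+m+(\ell-1)(n+p)$ samples and $\ell$ updates along one trajectory (Theorem 1).
- No scheme with $M\ge m$ samples and $k$ updates exceeds the order $\min\{k,(M-m+p)/(n+p)\}$. Both counts above are therefore exact, and offline data alone are limited to order one (Theorem 2, Corollary 1).
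- With restarts and an update after each sample, the fractional order is attained for every $M\ge2n+m+p$ (Theorem 3).
- Matching can be of higher order than identification precisely when $m>p$ (Proposition 1). The exact sample count carries over to discrete time (Proposition 2).

The closest sample counts [2,6,7] concern noise-free data. Recent limits on noisy experiments [8,9] concern stabilization rather than matching accuracy under a tracking constraint.

Several ideas in the proofs come from elsewhere. Raising the demand as the model improves is the principle of the windsurfer approach [10], and amplifying a residual error is that of feedback coding [11]. The lower bound combines a resisting adversary [12] with the determinant potential of least squares [13]. Its loss of $m-p$ samples resembles the training cost of a noncoherent channel [14]. The fractional schedule is a multiplicative analogue of spectral tetris [15].

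Section 2 states the problem and Section 3 contains the results. Section 4 gives an example, and Section 5 lists what remains open.

*Notation:* $|\cdot|$ and $\|\cdot\|$ are the Euclidean and spectral norms, $\sigma_{\min}$ is the smallest singular value, and $\dagger$ denotes the pseudo-inverse. A pair $(a,b)$ of vectors is stacked as a column. Positive constants $c,C$, including those in $O(\cdot)$, may change from line to line. They depend only on the fixed problem data, and never on $\varepsilon$, the unknown plant, the noise or the scheme. Throughout, $\varepsilon>0$ is sufficiently small, and bounds on signals hold almost everywhere.

## 2 Problem Formulation

The plant and the reference model are
$$\dot x=A_{\rm s}x+B_{\rm s}u+w,\qquad \dot x_{\rm m}=A_{\rm m}x_{\rm m}+B_{\rm m}r,\tag{1}$$
with $x,x_{\rm m},w\in\mathbb R^n$, $u\in\mathbb R^m$, $r\in\mathbb R^p$ and $x(0)=x_{\rm m}(0)=0$. The matrix $A_{\rm m}$ is Hurwitz, $(A_{\rm m},B_{\rm m})$ is controllable, and $\operatorname{rank}B_{\rm m}=p$. Write
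$$\theta=[A_{\rm s}\ \ B_{\rm s}],\quad \theta_{\rm m}=[A_{\rm m}\ \ B_{\rm m}],\quad z=(x,u),\quad\zeta=(x_{\rm m},r),\quad e=x-x_{\rm m}.$$
We call $\theta$ *matchable* if there are gains $K,L$ with
$$\theta T=\theta_{\rm m},\qquad T=\begin{bmatrix}I&0\\K&L\end{bmatrix}.\tag{2}$$
Gains $\hat K,\hat L$, arranged likewise in $\hat T$, have *matching error* $\|\theta\hat T-\theta_{\rm m}\|$.

Fix a matchable $\theta^0=[A^0\ B^0]$ with $\operatorname{rank}B^0=m$, and a radius $0<\eta_0\le\sigma_{\min}(B^0)/2$. The plant belongs to
$$\mathcal P=\{\theta\text{ matchable}:\|\theta-\theta^0\|\le\eta_0\}.$$
On $\mathcal P$, the solution $T$ is unique and bounded. Also $\sigma_{\min}(T)\ge c$, because
$$\begin{bmatrix}I&0\\A_{\rm s}&B_{\rm s}\end{bmatrix}T=\begin{bmatrix}I&0\\A_{\rm m}&B_{\rm m}\end{bmatrix}$$
has full column rank. With $\mathcal B=\operatorname{im}B^0$,
$$\operatorname{im}\Xi\subseteq\mathcal B,\quad\|\Xi\|\le\eta_0\quad\Longrightarrow\quad\theta^0+\Xi\in\mathcal P.\tag{3}$$
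Indeed, the perturbed input matrix still has image $\mathcal B$, which contains the images of $B_{\rm m}$ and $A_{\rm m}-A_{\rm s}$.

Data are filtered as in [1]. Fix $\rho>0$ and $0=t_0<t_1<\dots<t_M$, and let $g^{\rm f}(t)=\int_0^t\exp(-\rho(t-s))g(s)\,ds$. Sample $j$ consists of $z_j=z^{\rm f}(t_j)$ and $y_j=(\dot x)^{\rm f}(t_j)$. Integration by parts gives $y_j$ without differentiating $x$. With $w_j=w^{\rm f}(t_j)$,
$$y_j=\theta z_j+w_j.\tag{4}$$
Here $M$ counts offline and online samples together. The matrices $Z_j,Y_j,W_j$ collect the first $j$ columns, and $X_j,U_j$ are the state and input rows of $Z_j$.

In [1], the noise is only assumed bounded, and accuracy is expressed through its recorded samples. Accordingly, we call $w$ *admissible* if
$$|w(t)|\le1\ \text{ on }[0,t_M],\qquad |w_j|\le\varepsilon\ \text{ for }1\le j\le M.\tag{5}$$
This includes every noise with $|w(t)|\le\rho\varepsilon$.

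**Definition 1.** A *scheme* applies
$$u=\hat K(t)x+\hat L(t)r+v(t),$$
where $v$ is a probing signal. At time zero and at each *update*, it chooses the sampling time of the next update and the piecewise continuous functions $\hat K,\hat L,r,v$ used until then. These choices are arbitrary deterministic functions of $\varepsilon$ and the samples recorded so far. The last update is at $t_M$ and returns the limit gains $\hat T$.

A scheme *with restarts* may also schedule restarts at the times $t_j$. A restart follows the sample, sets $x$ and $x_{\rm m}$ to a chosen common value, and sets the filters to zero.

An offline design has one update. The law of [1], started with $x=x_{\rm m}$, is a scheme with a restart after the offline data. Its gains evolve between samples according to an equation driven only by the record.

**Definition 2.** Fix $\kappa>0$. A scheme is *safe* if, for all $\theta\in\mathcal P$ and all admissible $w$,
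$$\|\hat K(t)\|\le\kappa,\qquad|\dot x-A_{\rm m}x-B_{\rm m}r|\le\kappa\qquad\text{on }[0,t_M].\tag{6}$$

The second quantity equals $|\dot e-A_{\rm m}e|$. Since $A_{\rm m}$ is Hurwitz, bounding it is equivalent, up to constants, to bounding $e$ and $\dot e$. The requirement covers the offline phase too.

**Problem 1.** Let $\delta_{M,k}(\varepsilon)$ be the infimum, over safe schemes without restarts and with at most $k$ updates, of
$$\sup_{\theta\in\mathcal P,\ w\text{ admissible}}\|\theta\hat T-\theta_{\rm m}\|.$$
Define $\delta^{\rm re}_{M,k}\le\delta_{M,k}$ by allowing restarts. Determine the order of these quantities as $\varepsilon\to0$.

We use the abbreviations
$$N=n+m,\quad d=n+p,\quad q=m-p,\quad M_\ell=N+(\ell-1)d,\quad\alpha=\frac{\max\{M-q,0\}}{d}.$$
Thus $\alpha=\ell$ when $M=M_\ell$.

## 3 Main Results

We construct schemes of every integer order in Section 3.1 and prove them optimal in Section 3.2. Sections 3.3–3.5 treat fractional orders, identification and discrete time. The constants in the constructions do not depend on $\kappa$.

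### 3.1 Higher-order parameter convergence

The first lemma allows us to prescribe filtered samples.

**Lemma 1.** *Let $\dot x=Ax+Bu$, $x(0)=0$, be controllable. For any vectors $\bar z_1,\dots,\bar z_M$, with $\bar z_0=0$, some piecewise continuous input gives $z^{\rm f}(t_j)=\bar z_j$ and $|z(t)|\le C(|\bar z_j|+|\bar z_{j+1}|)$ on $[t_j,t_{j+1})$.*

*Proof.* The vector $z^{\rm f}$ is the state of
$$\tfrac{d}{dt}x^{\rm f}=Ax^{\rm f}+Bu^{\rm f},\qquad\tfrac d{dt}u^{\rm f}=-\rho u^{\rm f}+u.$$
This system is controllable by the Hautus test. On each interval, use the minimum-energy input from $\bar z_j$ to $\bar z_{j+1}$, which is linear in these vectors. The bound follows from $z=\frac d{dt}z^{\rm f}+\rho z^{\rm f}$. ∎

All our continuous-time schemes begin with the same block of $N$ samples. By (2), $(A^0,B^0)$ is controllable. Lemma 1 gives an input $v^0$ for which the noise-free nominal plant has $Z_N=I$. Apply $u=\Lambda v^0$ and $r=0$. Then $Z_N=\Lambda(I+O(\eta_0))+O(1)$, where the last term is due to noise. For small $\eta_0$ and a large fixed $\Lambda$,
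$$\sigma_{\min}(Z_N)\ge1,\qquad |z|+|\dot x|\le C\ \text{ on }[0,t_N].\tag{7}$$
This is the only step of the construction that uses knowledge of $\theta^0$.

Let $[\hat A\ \hat B]=Y_NZ_N^{-1}$ and $H=\hat B^\dagger$. For $j\ge N$, define
$$[\hat K_j\ \ \hat L_j]=U_j\Phi_j^\dagger R,\qquad\Phi_j=\begin{bmatrix}X_j\\HY_j\end{bmatrix},\qquad R=\begin{bmatrix}I&0\\HA_{\rm m}&HB_{\rm m}\end{bmatrix}.\tag{8}$$
With $H=I$, these would be the limit gains of [1]. Our choice removes the $n-m$ data directions that contain only noise.

Put $\zeta_i=\zeta^{\rm f}(t_i)$. To measure how well a direction $\xi\in\mathbb R^d$ has been explored, set
$$\|\xi\|_j=\min_{a}\Big(\Big|\xi-\sum_{i=N+1}^ja_i\zeta_i\Big|+\sum_{i=N+1}^j|a_i|\Big).\tag{9}$$
This norm is nonincreasing in $j$. It satisfies $\|\xi\|_j\le|\xi|$ and $\|\zeta_i\|_j\le1$ for $N<i\le j$.

**Lemma 2.** *After the initial block, let $v=0$. At $t_N$ and at each later update time $t_j$, switch to the constant gains (8). Suppose that*
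$$\|\zeta(t)\|_j\le C/\varepsilon\quad\text{while the gains with index }j\text{ are applied}.\tag{10}$$
*Then the scheme is safe for a sufficiently large $\kappa$ independent of $\varepsilon$, and*
$$|(\theta\hat T_j-\theta_{\rm m})\xi|\le C\varepsilon\|\xi\|_j\qquad(N\le j\le M,\ \xi\in\mathbb R^d).\tag{11}$$
*This holds with or without restarts.*

*Proof.* By (4) and (7), $\hat B=B_{\rm s}+O(\varepsilon)$. Hence $\|H\|\le C$ and $HB_{\rm s}=I+O(\varepsilon)$. Since
$$\Phi_N=\begin{bmatrix}I&0\\HA_{\rm s}&HB_{\rm s}\end{bmatrix}Z_N+O(\varepsilon),$$
we have $\sigma_{\min}(\Phi_N)\ge c$. Thus $G_j=\Phi_j^\dagger R$ solves $\Phi_jG_j=R$, so $Z_jG_j=\hat T_j$ and $HY_jG_j=H\theta_{\rm m}$. For $\Delta_j=[\hat K_j-K\ \ \hat L_j-L]$, (2) and (4) give
$$\theta\hat T_j-\theta_{\rm m}=B_{\rm s}\Delta_j,\qquad HB_{\rm s}\Delta_j=-HW_jG_j.\tag{12}$$

Assume that $e$ and $\dot e$ are $O(1)$ up to $t_j$. For $j=N$, this follows from (7). Then
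$$(x^{\rm f}(t_i),Hy_i)-R\zeta_i=\big(e^{\rm f}(t_i),H(\dot e)^{\rm f}(t_i)\big)=O(1)\qquad(N<i\le j).$$
Take a minimizer $a$ in (9). The vector $R\xi$ is the combination of the later columns of $\Phi_j$ with coefficients $a_i$, plus a remainder of norm at most $C\|\xi\|_j$. Express this remainder through $\Phi_N$. Since $G_j\xi$ is the minimum-norm solution of $\Phi_jg=R\xi$, we obtain $|G_j\xi|\le C\|\xi\|_j$. By (12),
$$|\Delta_j\xi|\le C\varepsilon\|\xi\|_j.$$
This proves (11) at index $j$, and also $\|\Delta_j\|\le C\varepsilon$.

If $t_j$ is an update time, then until the next update
$$\dot e=\big(A_{\rm m}+B_{\rm s}(\hat K_j-K)\big)e+B_{\rm s}\Delta_j\zeta+w.$$
The last two terms are $O(1)$ by (10), and a restart sets $e=0$. Hence $e$ and $\dot e$ remain $O(1)$. Induction over the updates completes the proof. ∎

**Theorem 1.** *Let $\ell\ge1$ be an integer, $k\ge\ell$ and $M\ge M_\ell$. If $\eta_0$ is sufficiently small and $\kappa$ sufficiently large, then $\delta_{M,k}\le C\varepsilon^\ell$. The bound is attained with a reference fixed in advance and signals of size $O(\varepsilon^{1-\ell})$.*

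*Proof.* For $\ell=1$, apply $u=0$ and $r=0$ after $t_N$ and return $\hat T_N$. All signals are bounded on $[0,t_M]$, and (11) at $j=N$ uses only the initial block.

For $\ell\ge2$, apply Lemma 1 to the reference model. For $i=1,\dots,\ell-1$, prescribe the $d$ samples $\zeta_j$ with $M_i<j\le M_{i+1}$ as $\varepsilon^{-i}$ times the standard basis of $\mathbb R^d$. Prescribe all other $\zeta_j$ as zero. Update at the indices $M_1,\dots,M_{\ell-1}$ and $M$.

By (9), $\|\xi\|_{M_i}\le\sqrt d\,\varepsilon^{i-1}|\xi|$ for $1\le i\le\ell$. While the gains with index $M_i$ are applied, Lemma 1 gives $|\zeta(t)|\le C\varepsilon^{-i}$. Thus (10) holds, and (11) gives the result. ∎

In particular, the limit closed-loop matrix is Hurwitz for small $\varepsilon$.

**Remark 1.** The large references reflect our normalization of the tracking tolerance. Multiply all signals by $\varepsilon^{\ell-1}$, which leaves (8) unchanged, and put $\sigma=\rho\varepsilon^\ell$. For noise of amplitude $\sigma$, references of size $O(1)$ then give matching error $O(\sigma)$, while the tracking error remains $O(\sigma^{1-1/\ell})$ during learning.

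### 3.2 Lower bounds

A *run* of a scheme is a state path together with the input that the scheme produces along it. The path takes the prescribed initial and restart values and is absolutely continuous between restarts. A plant $\theta$ *explains* a run up to $t_j$ if $\theta\in\mathcal P$ and $w=\dot x-\theta z$ satisfies (5) up to $t_j$. The run is then the closed-loop trajectory for that plant and noise.

The next lemma shows that a safe scheme cannot strongly excite a direction in which the plant is still uncertain.

**Lemma 3.** *Let $\theta$ and $\theta'$ explain a run of a safe scheme up to time zero or an update. Continue the run until the next update with plant $\theta$ and zero noise. Then $|(\theta'-\theta)z(t)|\le C_0$ on this continuation, for a constant $C_0$.*

*Proof.* Let $x'$ be the continuation with $\theta'=[A'\ B']$ and zero noise. Both continuations are admissible, since the filtered noise decays or is reset. They share $\hat K,\hat L,r,v$ and all restarts. By (6), $D=x'-x$ satisfies $|\dot D-A_{\rm m}D|\le2\kappa$. It vanishes initially and at restarts, so $|D|+|\dot D|\le C$. Now use
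$$(\theta'-\theta)z=\dot D-(A'+B'\hat K)D.\qquad∎$$

Let $P\in\mathbb R^{q\times n}$ have orthonormal rows spanning $\mathcal B\cap(\operatorname{im}B_{\rm m})^\perp$. For a given run, define
$$V_j=I+\varepsilon^{-2}Z_jZ_j^\top,\qquad s_j=|V_{j-1}^{-1/2}z_j|,\qquad\psi_j=P\big(y_j-A_{\rm m}x^{\rm f}(t_j)\big),$$
with $V_0=I$. The number $s_j$ measures the uncertainty about sample $j$. The vector $\psi_j$ is a part of the response that the reference model cannot produce.

We construct a run in which the first $q$ samples are spent on these directions.

**Lemma 4.** *For every safe scheme, with or without restarts, there are a run, a constant $c_M>0$ and a plant $\theta^M$ with $\operatorname{im}(\theta^M-\theta^0)\subseteq\mathcal B$ such that:*

1. *every $\theta^M+\Xi$ with $\operatorname{im}\Xi\subseteq\mathcal B$ and $\|\Xi V_M^{1/2}\|\le c_M$ explains the run;*
2. *$s_j\le C$ for all $j$;*
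3. *for $j\le\min\{q,M\}$, the distance from $\psi_j$ to $\operatorname{span}\{\psi_1,\dots,\psi_{j-1}\}$ is at least $cs_j$.*

*Proof.* We may regard the scheme as updating at every sample. We build the run inductively, together with plants $\theta^j=[A^j\ B^j]$ satisfying $\operatorname{im}(\theta^j-\theta^0)\subseteq\mathcal B$. We maintain that all members of
$$\mathcal E_j=\{\theta^j+\Xi:\operatorname{im}\Xi\subseteq\mathcal B,\ \|\Xi V_j^{1/2}\|\le c_j\}$$
explain the run up to $t_j$. By (3), we can start with $c_0=\eta_0$.

*Step 1: a provisional continuation.* Continue to $t_{j+1}$ with $\theta^j$ and zero noise, and mark the resulting quantities with a bar. For $\theta^j+\Xi\in\mathcal E_j$, we have $|\Xi\bar z(t)|\le2$ before $t_j$, by (5). After $t_j$, Lemma 3 gives $|\Xi\bar z(t)|\le C_0$.

Take $\Xi=c_jb\xi^\top V_j^{-1/2}$, with a unit vector $b\in\mathcal B$ and each coordinate vector $\xi$. It follows that
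$$|V_j^{-1/2}\bar z(t)|\le C\ \text{ on }[0,t_{j+1}],\qquad\bar s:=|V_j^{-1/2}\bar z_{j+1}|\le C.\tag{13}$$
The recorded noise $\bar w_{j+1}=\bar y_{j+1}-\theta^j\bar z_{j+1}$ has norm at most $\beta\varepsilon$, where $\beta=\exp(-\rho(t_{j+1}-t_j))<1$.

*Step 2: a pulse before the sample.* Fix a scalar $C^1$ function $\chi$, vanishing up to $t_j$, with
$$\chi(t_{j+1})=1,\qquad\chi^{\rm f}(t_{j+1})=0,\qquad\int_{t_j}^{t_{j+1}}|\chi|\,dt\le\frac1{2\kappa}.$$
A narrow bump at the endpoint, minus a small multiple of an interior bump, has these properties.

Let $\gamma\in(0,1]$ be a constant to be chosen. If $j<q$, take a unit vector $\nu\in\mathbb R^q$ orthogonal to $\psi_1,\dots,\psi_j$, and put $g=\pm\gamma\bar sP^\top\nu$. Otherwise put $g=0$.

Extend the run by $x=\bar x+\chi g$. The scheme responds with $u=\bar u+\hat K\chi g$. Since $(\dot\chi)^{\rm f}=\chi-\rho\chi^{\rm f}$,
$$y_{j+1}=\bar y_{j+1}+g,\qquad z_{j+1}=\bar z_{j+1}+(0,\tilde u),\qquad|\tilde u|\le|g|/2.$$
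As $V_j\ge I$, we get $\bar s/2\le s_{j+1}\le3\bar s/2$. This proves property 2.

For $j<q$, we have $\psi_{j+1}=\bar\psi_{j+1}\pm\gamma\bar s\nu$. Choose the sign so that $|\nu^\top\psi_{j+1}|\ge\gamma\bar s$. This proves property 3.

*Step 3: absorbing the pulse into the plant.* The vector $f=g-B^j\tilde u$ lies in $\mathcal B$ and satisfies $|f|\le C\gamma s_{j+1}$. Set
$$\theta^{j+1}=\theta^j+\frac{fz_{j+1}^\top V_j^{-1}}{s_{j+1}^2},\qquad c_{j+1}=\gamma,$$
with $\theta^{j+1}=\theta^j$ if $g=0$. Then
$$y_{j+1}-\theta^{j+1}z_{j+1}=\bar w_{j+1},\qquad\|(\theta^{j+1}-\theta^j)V_j^{1/2}\|\le C\gamma.$$

Consider $\theta'=[A'\ B']=\theta^{j+1}+\Xi\in\mathcal E_{j+1}$. Since $V_{j+1}\ge V_j$, we have $\|(\theta'-\theta^j)V_j^{1/2}\|\le C\gamma$. For small $\gamma$, therefore, $\theta'$ belongs to $\mathcal E_j$ and explains the run up to $t_j$.

On the new interval, its noise is
$$\dot x-\theta'z=\dot\chi g-(A'+B'\hat K)\chi g-(\theta'-\theta^j)\bar z.$$
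By (13), this has norm at most $C\gamma$. Its new recorded noise satisfies
$$|\bar w_{j+1}-\Xi z_{j+1}|\le\beta\varepsilon+\gamma|V_{j+1}^{-1/2}z_{j+1}|\le(\beta+\gamma)\varepsilon.$$
None of the constants $C$ in this step depends on $\gamma$. A sufficiently small $\gamma$, independent of $\varepsilon$ and of the scheme, thus gives (5) and completes the induction. ∎

**Theorem 2.** *For all $M,k\ge1$, all $\kappa>0$ and every radius $\eta_0$ allowed in Section 2,*
$$\delta_{M,k}\ \ge\ \delta^{\rm re}_{M,k}\ \ge\ c\,\varepsilon^{\min\{k,\alpha\}}.$$

*Proof.* Take a safe scheme with worst-case matching error $\delta$. If both $\theta+\Xi$ and $\theta-\Xi$ explain a complete run with output $\hat T$, the triangle inequality gives
$$\|\Xi\hat T\|\le\delta.\tag{14}$$

*The number of updates.* Consider the noise-free run of $\theta^0$. Let $a_i$ be the supremum of $|z|$ before update $i$, and put $\eta_i=\min\{\eta_0,\rho\varepsilon/a_i\}$, with $\eta_i=\eta_0$ if $a_i=0$. Every $\theta^0+\Xi$ with $\operatorname{im}\Xi\subseteq\mathcal B$ and $\|\Xi\|\le\eta_i$ explains the run up to that update, with noise at most $\rho\varepsilon$.

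Lemma 3 gives $|z|\le C/\eta_i$ until the next update, also for $i=0$. Hence $\eta_{i+1}\ge c\varepsilon\eta_i$. Since $\|\hat T\|\ge1$, applying (14) at the last update yields
$$\delta\ge\min\Big\{\eta_0,\frac{\rho\varepsilon}{\sup_t|z(t)|}\Big\}\ge c\varepsilon^k.\tag{15}$$

*The number of samples.* Consider the run of Lemma 4 and write $V=V_M$. Property 1 and (14) give $\|V^{-1/2}\hat T\|\le C\delta$. Let $T$ solve (2) for $\theta^M$. Since $\sigma_{\min}(B^M)\ge c$, we have $\|\hat T-T\|\le C\delta$. As $V\ge I$,
$$\|V^{-1/2}T\|\le C\delta.\tag{16}$$

Put $F=P(\theta^M-[A_{\rm m}\ 0])$. Then $FT=P[0\ B_{\rm m}]=0$. Also $FF^\top\ge cI$, because the rows of $P$ lie in $\mathcal B=\operatorname{im}B^M$. Since $d+q=n+m$, the spaces $\operatorname{im}T$ and $\operatorname{im}F^\top$ are orthogonal complements.

Let $Q_1,Q_2$ be orthonormal bases of these spaces. The Schur complement formula, (16), $\sigma_{\min}(T)\ge c$ and $\|F\|\le C$ give
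$$\det V=\frac{\det(Q_2^\top VQ_2)}{\det(Q_1^\top V^{-1}Q_1)}\ge c\,\delta^{-2d}\det(FVF^\top).\tag{17}$$
When $q=0$, empty determinants equal one.

Let $S_j=I+\varepsilon^{-2}\sum_{i\le j}\psi_i\psi_i^\top$. Since $\theta^M$ explains the run, $|\psi_i-Fz_i|\le\varepsilon$. Consequently,
$$S_M\le2FVF^\top+(2M+1)I\le C\,FVF^\top.\tag{18}$$
The matrix $S_{j-1}^{-1}$ dominates the orthogonal projector onto $\operatorname{span}\{\psi_1,\dots,\psi_{j-1}\}^\perp$. For $j\le\min\{q,M\}$, property 3 therefore gives
$$\frac{\det S_j}{\det S_{j-1}}=1+\frac{\psi_j^\top S_{j-1}^{-1}\psi_j}{\varepsilon^2}\ge c\Big(1+\frac{s_j^2}{\varepsilon^2}\Big).\tag{19}$$
For later $j$, this ratio is at least one.

The same rank-one identity gives $\det V=\prod_{j=1}^M(1+s_j^2/\varepsilon^2)$. Substitute (18) and (19) into (17), and cancel the factors with $j\le q$. By property 2,
$$\delta^{-2d}\le C\prod_{q<j\le M}\Big(1+\frac{s_j^2}{\varepsilon^2}\Big)\le C\varepsilon^{-2d\alpha}.$$
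Thus $\delta\ge c\varepsilon^\alpha$. ∎

Since $\alpha\ge\ell$ exactly when $M\ge M_\ell$, the two theorems determine the cost of every integer order.

**Corollary 1.** *Let $\eta_0$ be sufficiently small and $\kappa$ sufficiently large. For every integer $\ell\ge1$,*
$$\delta_{M,k}=O(\varepsilon^\ell)\quad\Longleftrightarrow\quad k\ge\ell\ \text{ and }\ M\ge n+m+(\ell-1)(n+p).$$
*The same equivalence holds for $\delta^{\rm re}_{M,k}$.*

**Remark 2.** By (15), the signal size in Theorem 1 is also optimal. The bound on updates uses only noise with $|w(t)|\le\rho\varepsilon$. The bound on samples uses the full class (5), in which the noise need only be small after filtering and sampling. We do not claim that bound for uniformly small continuous-time noise.

### 3.3 Fractional orders

Exploring the $d$ directions in turn improves the worst direction only once every $d$ samples. One might therefore expect the optimal order to be $\lfloor\alpha\rfloor$. With restarts, however, a sample can be shared between two directions.

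**Theorem 3.** *Let $M\ge2n+m+p$, let $\eta_0$ be sufficiently small, and let $\kappa$ be sufficiently large. Then*
$$c\,\varepsilon^{\frac{M-m+p}{n+p}}\le\delta^{\rm re}_{M,M}\le C\,\varepsilon^{\frac{M-m+p}{n+p}}.$$

*Proof.* Only the upper bound remains to be shown. The vectors
$$\big((\lambda I-A_{\rm m})^{-1}B_{\rm m}\bar r,\ \bar r\big),\qquad\lambda\ge0,\quad\bar r\in\mathbb R^p,$$
span $\mathbb R^d$. Indeed, if $(\xi_1,\xi_2)$ annihilates them, letting $\lambda\to\infty$ gives $\xi_2=0$. Controllability then gives $\xi_1=0$.

Choose a basis $h_1,\dots,h_d$ of such vectors, with rates $\lambda_i$. After a restart at $t_j$, the reference model can follow any trajectory $\zeta(t)=\sum_ib_i\exp(\lambda_i(t-t_j))h_i$. Filtering multiplies each $b_i$ by a fixed positive number. We can therefore generate any sample $\zeta_{j+1}=\sum_ia_ih_i$, and (10) holds provided that
$$|a_i|\,\|h_i\|_j\le C/\varepsilon\quad\text{for every }i.\tag{20}$$

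Use the initial block, then restart and update at every sample. Put $\tau=(M-N)/d=\alpha-1\ge1$. For $N\le j<M$, write
$$j-N=(i-1)\tau+\mu,\qquad i\in\{1,\dots,d\},\quad0\le\mu<\tau,$$
and prescribe
$$\zeta_{j+1}=\begin{cases}\varepsilon^{-\mu-1}h_i,&\mu\le\tau-1,\\ \varepsilon^{-\tau}h_i+\varepsilon^{-1}h_{i+1},&\mu>\tau-1.\end{cases}\tag{21}$$
For $i=d$, only the first case occurs, since $j-N\le d\tau-1$.

We claim that $\|h_i\|_j\le C\varepsilon^\mu$ at every step. This implies (20) in both cases. The claim is immediate when $\mu=0$. In the first case of (21), $\|h_i\|_{j+1}\le\varepsilon^{\mu+1}$. In the second, $h_{i+1}=\varepsilon\zeta_{j+1}-\varepsilon^{1-\tau}h_i$, so
$$\|h_{i+1}\|_{j+1}\le\varepsilon+C\varepsilon^{\mu+1-\tau}\le C\varepsilon^{\mu+1-\tau}.$$
In each case the claim follows at $j+1$.

Finally, we show $\|h_i\|_M\le C\varepsilon^\tau$ by downward induction on $i$. The last sample prescribed for index $i$ is either $\varepsilon^{-\tau}h_i$ or a mixed sample. The first alternative, which always holds for $i=d$, gives the bound directly. For a mixed sample, $h_i=\varepsilon^\tau\zeta_{j+1}-\varepsilon^{\tau-1}h_{i+1}$. Hence
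$$\|h_i\|_M\le\varepsilon^\tau+C\varepsilon^{2\tau-1}\le C\varepsilon^\tau,$$
because $\tau\ge1$. Lemma 2 now gives matching error at most $C\varepsilon^{1+\tau}=C\varepsilon^\alpha$. ∎

### 3.4 Matching versus identification

The condition $m>p$, which separates matching from identification for noise-free data [1, Proposition 1], also separates their attainable accuracies.

**Proposition 1.** *If $m>p$, then for every safe scheme two plants at distance at least $c\varepsilon$ explain the same complete run. If $m=p$, gains with sufficiently small matching error $\delta$ determine the plant to within $C\delta$.*

*Proof.* Let $m>p$ and $F^0=P(\theta^0-[A_{\rm m}\ 0])$, so that $\|F^0\|\ge\sigma_{\min}(B^0)$. On the noise-free nominal run,
$$|F^0z|=|P(\dot x-A_{\rm m}x-B_{\rm m}r)|\le\kappa.$$
By (3), $\theta^0+(\rho\varepsilon/\kappa)P^\top F^0$ explains this run, with noise at most $\rho\varepsilon$.

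If $m=p$, then $T$ is square, $\sigma_{\min}(T)\ge c$ and $\|\hat T-T\|\le C\delta$. Thus $\hat T^{-1}$ is bounded and $\|\theta-\theta_{\rm m}\hat T^{-1}\|\le C\delta$. ∎

For $m>p$, the scheme of Theorem 1 therefore matches to order $\varepsilon^\ell$, although even its entire trajectory cannot identify the plant beyond order $\varepsilon$ in the worst case.

### 3.5 Discrete-time setting

We now add noise to the setting of [2]:
$$x(t+1)=\theta z(t)+w(t),\qquad x_{\rm m}(t+1)=\theta_{\rm m}\zeta(t),\qquad|w(t)|\le\varepsilon.$$
Both states start at zero, $A_{\rm m}$ is Schur, and the remaining assumptions on $\theta_{\rm m}$ and $\mathcal P$ are unchanged. A controller is any deterministic causal rule for $u$ and $r$ that returns gains at time $M$. It is safe if $|e(t)|\le\kappa$ for $t\le M$, for all such plants and noises. No controller structure or gain bound is imposed.

**Proposition 2.** *Every safe controller has worst-case matching error at least $c\varepsilon^\alpha$. For sufficiently small $\eta_0$ and sufficiently large $\kappa$, error $O(\varepsilon^\ell)$ with integer $\ell\ge1$ is attainable if and only if $M\ge M_\ell$.*

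*Proof.* Set $z_j=z(j-1)$, $y_j=x(j)$ and $\zeta_j=\zeta(j-1)$, and replace $x^{\rm f}(t_j)$ by $x(j-1)$. Then (4) holds.

In Lemma 4, $z_{j+1}$ and $x_{\rm m}(j+1)$ are now determined by the past. Safety for the plants $\theta^j\pm\Xi\in\mathcal E_j$ gives $|\Xi z_{j+1}|\le\kappa$, so $s_{j+1}\le C$. Choose $g$ as in Step 2, with $\bar s=s_{j+1}$, and put $y_{j+1}=\theta^jz_{j+1}+g$. Step 3 applies with $f=g$, and the new noise is $-\Xi z_{j+1}$, of norm at most $\gamma\varepsilon$. Thus Lemma 4 holds, and (16)–(19) give the lower bound.

For the construction, we replace Lemma 1 by the following consequence of [6, Theorem 1]. A controllable discrete-time system with $n$ states and $m$ inputs has an input, applied from rest, for which its first $n+m$ state-input vectors are linearly independent.

Applying this input for $\theta^0$ gives $\sigma_{\min}(Z_N)\ge c$ on $\mathcal P$, by continuity. For the block $M_i<j\le M_{i+1}$, use the corresponding input of the reference model, multiplied by $\varepsilon^{-i}$. The reference state left by the preceding block is $O(\varepsilon^{1-i})$. The new samples therefore form $\varepsilon^{-i}$ times a bounded matrix with bounded inverse.

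The proof of Lemma 2 applies with $(e(j-1),He(j))$ in place of the filtered errors and $e(t+1)$ in place of $\dot e$. Set $r=0$ after the last block. The estimates in the proof of Theorem 1 then give safety and error $O(\varepsilon^\ell)$. ∎

## 4 Example

Take $n=m=2$, $p=1$ and
$$A_{\rm m}=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad B_{\rm m}=\begin{bmatrix}0\\1\end{bmatrix},\qquad\theta^0=[A_{\rm m}\ \ I].$$
Order $\ell$ costs exactly $3\ell+1$ samples. The results give the following exponents of $\varepsilon$.

| Samples $M$ | 4 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|
| Offline only | 1 | 1 | 1 | 1 | 1 |
| Online, one trajectory | 1 | 2 | in $[2,7/3]$ | in $[2,8/3]$ | 3 |
| Online, with restarts | 1 | 2 | $7/3$ | $8/3$ | 3 |

The rates $\lambda=0,1,2$ give the basis $h_1=(1,0,1)$, $h_2=(1,1,4)$, $h_3=(1,2,9)$. For $M=8$, the four samples prescribed by (21) after the initial block are
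$$\varepsilon^{-1}h_1,\qquad\varepsilon^{-4/3}h_1+\varepsilon^{-1}h_2,\qquad\varepsilon^{-4/3}h_2+\varepsilon^{-1}h_3,\qquad\varepsilon^{-4/3}h_3.$$
Compared with $M=7$, one extra sample improves all three directions by a factor $\varepsilon^{1/3}$.

## 5 Conclusion

For plants near a nominal one, and with the reference at the designer's disposal, we have found the exact numbers of samples and updates needed for each integer order of matching accuracy under a tracking constraint. Offline data reach order one. Online data reach any order, at a cost of $n+p$ samples for each order beyond the first.

With restarts and $M\ge2n+m+p$, the optimal fractional order is determined as well. For non-integer $\alpha>1$ along a single trajectory, and for $1<\alpha<2$ with restarts, our bounds only place the optimal order between $\lfloor\alpha\rfloor$ and $\alpha$.
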